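# A Short Proof of the Winnow Mistake Bound for Prediction Suffix Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Karampatziakis and Kozen showed that a variant of Balanced Winnow can grow a shallow prediction suffix tree (PST) while competing with the best tree chosen in hindsight. We give a short, self-contained proof of their mistake bound. One convexity inequality shows that the parameter at each node grows slowly, and the theorem follows by averaging over nodes. The proof uses no relative entropy, no count of the features and no bounds on roots of polynomials. It recovers the original constants and also replaces the logarithm of the sequence length by a constant.

## 1. Introduction

A prediction suffix tree guesses the next symbol of a sequence by combining votes attached to suffixes of the past. An online learner must decide how long these suffixes should be. (Dekel et al., 2004) let the mistakes of a perceptron govern this choice, and (Karampatziakis & Kozen, 2009) did the same for Balanced Winnow. The main result of the latter paper, its Theorem 2, is that on a binary sequence of length $T$ the algorithm makes at most

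$$\max\left\{\frac{2L}{\delta}+\frac{8\log T}{\delta^2},\ \frac{64}{\delta^3}\right\} \tag{1}$$

mistakes. Here $L$ is the cumulative hinge loss, at margin $\delta$, of any competitor in the probability simplex.

The original proof follows the relative entropy between the competitor and a normalized weight vector, models the limited depth of the tree as noise, and ends by estimating the root of a cubic. We instead bound the parameter stored at a single node. Up to scaling and a small truncation error, this parameter is the correlation of one feature with the labels over the rounds with a mistake. If every such correlation is small, then no average of features has a large margin on those rounds. This argument pays only for the total size of the features in one round, which is a geometric series, so it also removes the dependence on $T$.

Section 2 describes the algorithm. Section 3 proves the mistake bound and then the accompanying bound on the depth of the tree. Section 4 compares the argument with earlier ones, and section 5 concludes.

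## 2. Background

Fix $\epsilon\in(0,1)$ and a sequence $y_1,\ldots,y_T\in\{-1,+1\}$. Let $S$ be the set of its substrings, including the empty string. Vectors are indexed by $S$, and $\log$ is the natural logarithm. The features in round $t$ are

$$x_{t,s}=\begin{cases}(1-\epsilon)^{|s|}&\text{if $s$ is a nonempty suffix of } y_1\cdots y_{t-1},\\ 0&\text{otherwise.}\end{cases}$$

The learner keeps a tree $A_t\subseteq S$, parameters $\boldsymbol\theta_t$, and a number $P_t$ that accounts for the updates it has left out. It chooses depths using the function

$$g(p)=\sqrt[3]{p^3+2p^{3/2}+1}-p=(p^{3/2}+1)^{2/3}-p,$$

which is positive for $p\ge0$.

> **Algorithm 1** Balanced Winnow for PSTs (Karampatziakis & Kozen, 2009)
>
> Fix a learning rate $\alpha>0$. Start with $P_0=0$, $\boldsymbol\theta_1=\mathbf 0$, and $A_1$ containing only the empty string. For $t=1,\ldots,T$:
>
> 1. Let $h_t$ be the length of the longest suffix of $y_1\cdots y_{t-1}$ in $A_t$.
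> 2. Let $d_t=\max\{h_t,\ \lceil\log_{1-\epsilon}g(P_{t-1})-1\rceil\}$.
> 3. Let $v_{t,s}=x_{t,s}$ if $|s|\le d_t$, and $v_{t,s}=0$ otherwise.
> 4. Predict $\hat y_t=\sum_s x_{t,s}\sinh\theta_{t,s}$.
> 5. If $y_t\hat y_t\le0$, count a mistake and set
> $$\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\alpha y_t\boldsymbol v_t,\qquad A_{t+1}=A_t\cup\{s:v_{t,s}\ne0\},\qquad P_t=P_{t-1}+(1-\epsilon)^{d_t+1}.$$
> Otherwise leave $\boldsymbol\theta$, $A$ and $P$ unchanged.

This is Algorithm 2 of that paper, written without duplicated coordinates. There the features are $(\boldsymbol x_t,-\boldsymbol x_t)$, and the weights are the exponentials of the parameters divided by their sum $Z>0$. The two halves of the parameter vector start at zero and receive opposite increments, so they equal $(\boldsymbol\theta_t,-\boldsymbol\theta_t)$. The prediction is therefore $2\hat y_t/Z$, and the two versions have the same mistakes and the same trees.

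Similarly, a competitor there is a probability vector $(\boldsymbol u^+,\boldsymbol u^-)$. It predicts $\langle\boldsymbol u,\boldsymbol x_t\rangle$, where $\boldsymbol u=\boldsymbol u^+-\boldsymbol u^-$ satisfies $\|\boldsymbol u\|_1\le1$. We allow any $\boldsymbol u$ with $\|\boldsymbol u\|_1\le1$. Its cumulative hinge loss at margin $\delta>0$ is

$$L=\sum_{t=1}^T\max\{0,\ \delta-y_t\langle\boldsymbol u,\boldsymbol x_t\rangle\}.$$

The bound (1) is obtained in the original paper with $\alpha=\delta/2$, and we use the same rate.

## 3. Analysis of the Algorithm

### 3.1. The Parameter at a Single Node

Our only lemma involves neither trees nor competitors. For $K\ge1$, let

$$V_K=\Big\{\boldsymbol v\in[0,1]^S:\ \sum_s v_s\le K\Big\}.$$

**Lemma 1.** *Suppose that $\boldsymbol\theta$ starts at $\mathbf 0$ and undergoes $M$ updates $\boldsymbol\theta\leftarrow\boldsymbol\theta+\alpha y\boldsymbol v$. Suppose that each uses some $y\in\{-1,+1\}$ and $\boldsymbol v\in V_K$ for which $y\sum_s v_s\sinh\theta_s\le0$ just before the update. Then at the end, for every $s$,*

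$$|\theta_s|\le\log(2K)+M\alpha^2/2.$$

*Proof.* Let $\Phi=K+\sum_s(\cosh\theta_s-1)$, which starts at $K$. Since $\cosh\ge1$, every $\boldsymbol v\in V_K$ satisfies

$$\sum_s v_s\cosh\theta_s=\sum_s v_s+\sum_s v_s(\cosh\theta_s-1)\le\Phi. \tag{2}$$

In an update, convexity of $\cosh$ and $0\le v_s\le1$ give

$$\begin{aligned}\cosh(\theta_s+\alpha yv_s)-\cosh\theta_s&\le v_s\big(\cosh(\theta_s+\alpha y)-\cosh\theta_s\big)\\&=(\cosh\alpha-1)\,v_s\cosh\theta_s+(\sinh\alpha)\,yv_s\sinh\theta_s.\end{aligned}$$

Sum over $s$. The first terms total at most $(\cosh\alpha-1)\Phi$ by (2), and the second terms total at most zero by hypothesis. So each update multiplies $\Phi$ by at most $\cosh\alpha$. Comparing power series, with $(2k)!\ge2^kk!$, shows that $\cosh\alpha\le e^{\alpha^2/2}$. At the end, (2) applied to the $s$th unit vector gives

$$\tfrac12e^{|\theta_s|}\le\cosh\theta_s\le\Phi\le Ke^{M\alpha^2/2}.\qquad\square$$

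### 3.2. Mistake Bound

We now apply the lemma to the updates of Algorithm 1.

**Theorem 1.** *Let $\delta>0$, let $\boldsymbol u$ with $\|\boldsymbol u\|_1\le1$ have cumulative hinge loss $L$ at margin $\delta$, and let $K=\min\{T,1/\epsilon\}$. The number $M$ of mistakes of Algorithm 1 with $\alpha=\delta/2$ satisfies*

$$M\le\max\left\{\frac{2L}{\delta}+\frac{4\log(2K)}{\delta^2},\ \frac{64}{\delta^3}\right\}. \tag{3}$$

*It is also at most the quantity (1), for every $T\ge1$.*

*Proof.* Let $J$ be the set of rounds with a mistake.

First we check the hypotheses of Lemma 1. We have $\boldsymbol v_t\in V_K$ because $\sum_{i=1}^{t-1}(1-\epsilon)^i\le K$. If $v_{t,s}\neq x_{t,s}$, then $s$ is a suffix of $y_1\cdots y_{t-1}$ longer than $h_t$. Such a string is not in $A_t$, so it has never been updated and $\theta_{t,s}=0$. Hence $y_t\sum_s v_{t,s}\sinh\theta_{t,s}=y_t\hat y_t\le0$ for $t\in J$, and the lemma applies to $\boldsymbol\theta_{T+1}=\alpha\sum_{t\in J}y_t\boldsymbol v_t$.

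Next we bound what truncation leaves out. Step 2 ensures that $(1-\epsilon)^{d_t+1}\le g(P_{t-1})$. For $t\in J$ this says exactly that

$$P_t^{3/2}\le P_{t-1}^{3/2}+1, \tag{4}$$

so $P_T\le M^{2/3}$. Since $|x_{t,s}-v_{t,s}|\le(1-\epsilon)^{d_t+1}$, every $s$ satisfies

$$\Big|\sum_{t\in J}y_tx_{t,s}\Big|\le\frac{|\theta_{T+1,s}|}{\alpha}+P_T\le\frac{2\log(2K)}{\delta}+\frac{\delta M}{4}+M^{2/3}.$$

Finally we average over $s$. By the definition of $L$ and because $\|\boldsymbol u\|_1\le1$,

$$\delta M-L\le\sum_s u_s\sum_{t\in J}y_tx_{t,s}\le\frac{2\log(2K)}{\delta}+\frac{\delta M}{4}+M^{2/3}.$$

If $M>64/\delta^3$, then $M^{2/3}<\delta M/4$, and so $\delta M/2\le L+2\log(2K)/\delta$. This proves (3).

For $T\ge2$ we have $2K\le2T\le T^2$, so (3) implies (1). For $T=1$ we have $\boldsymbol x_1=\mathbf 0$, so $L=\delta$ and $M=1\le2L/\delta$. $\square$

Since $K\le1/\epsilon$, the length of the sequence need enter the bound only through $L$. For the value $\epsilon=1-2^{-1/3}$ used by Karampatziakis and Kozen, $4\log(2/\epsilon)<10$, so the term $8\log T$ in (1) can be replaced by $10$. In particular, if some competitor has finite total hinge loss on an infinite sequence, then the algorithm makes finitely many mistakes and its tree eventually stops growing.

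### 3.3. Growth Bound

The mistake bound is now proved. Inequality (4) also gives the other guarantee of the algorithm in a few lines. Write $M_t$ for the number of mistakes in the first $t$ rounds. Round 1 is always a mistake, so $M_t\ge1$ for $t\ge1$.

**Theorem 2.** *If $\epsilon=1-2^{-1/3}$, then the depth of $A_{T+1}$ is at most $\log_2M_T+3\log_2\frac32$.*

*Proof.* The initial depth is zero, and $h_t$ never exceeds the depth of $A_t$. So the depth can increase only in a round $t$ with a mistake and with $d_t>h_t$. It then becomes at most $d_t$, and step 2 gives $d_t<\log_{1-\epsilon}g(P_{t-1})=-3\log_2g(P_{t-1})$.

Let $r=P_{t-1}^{3/2}$. At most $M_T-1$ mistakes precede round $t$, so $r+1\le M_T$ by (4). By the mean value theorem,

$$g(P_{t-1})=(r+1)^{2/3}-r^{2/3}\ge\tfrac23(r+1)^{-1/3}\ge\tfrac23M_T^{-1/3}.$$

Taking logarithms gives the claim. $\square$

For $T\ge2$ we have $M_T\le2M_{T-1}$, and $2(3/2)^3<(5/2)^3$. This recovers the bound $\log_2M_{T-1}+3\log_2\frac52$ of Theorem 3 in (Karampatziakis & Kozen, 2009).

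## 4. Related Work

The closest work, and the only earlier proof of (1) that we know, is (Karampatziakis & Kozen, 2009). Besides the algorithm, several ingredients reproved above come from that paper: the $\sinh$ form of the prediction, the fact that truncated coordinates have zero parameters, and the invariant $P_t\le M_t^{2/3}$. It also uses a chord bound for the exponential and the inequality $\cosh\alpha\le e^{\alpha^2/2}$.

The proofs differ in how much they have to track. The original treats the competitor, the normalization and the noise together in every round, and it counts substrings to bound the initial entropy. It solves one cubic inequality for the invariant and applies a root bound from (Marden, 1966) to a second. Here the induction in Lemma 1 concerns the parameters alone. Truncation costs one triangle inequality, the competitor appears in one line, and the cubics give way to (4) and a comparison of $M^{2/3}$ with $\delta M/4$. Karampatziakis and Kozen remarked that the known lower bound with a logarithmic term relies on adversarial features, which do not arise for PSTs. Theorem 1 shows that their algorithm does not need the $\log T$ term.

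Charging truncated updates to a budget that grows with the number of mistakes is due to (Dekel et al., 2004). (Kim & Walder, 2018) extend that additive approach to approximate suffix matching.

Bounding a norm of the parameters from above and their correlation with a competitor from below is the pattern of the perceptron convergence proof (Novikoff, 1962). (Grove et al., 2001) carried it over to a family of algorithms that includes Balanced Winnow, and the use of hyperbolic cosines to measure progress goes back at least to their work. The same function is the conjugate of the regularizer in (Ghai et al., 2020). The usual potential $\sum_s\cosh\theta_s$ starts at the number of features. Our adjustment is to lower its starting value to $K$, which is all that (2) requires. We have not seen this used for PSTs, though Winnow bounds that depend on the number of active attributes instead of the dimension are familiar from the infinite attribute model (Blum, 1992).

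## 5. Conclusions

The mistake bound for learning PSTs with Winnow follows from a bound on a single parameter, and that bound follows from the convexity of $\cosh$. The resulting proof covers the original algorithm with its original learning rate and constants. It also shows that the guarantee depends on the total size of the features in a round, which stays bounded however long the sequence is.
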